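# An Empirical Likelihood Threshold for Bayes Decisions With Countably Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker, Damien, and Lenk (2004) showed that a prior with the Kullback–Leibler property eventually selects the correct action from a finite menu. We determine how far this extends to countable menus, and to priors at Kullback–Leibler distance $\delta$ from the true density. We assume iid data, utilities that are expectations of bounded functions, a unique correct action, and a uniform bound on the ratio of what a rival action can lose to what it can gain. Then all priors at distance $\delta$ eventually decide correctly if and only if $\delta<\Delta$, where $\Delta$ is the almost sure limit of an empirical likelihood statistic. The threshold can be zero even when the densities that favor a wrong action are bounded away from the truth. We also determine how often a prior with the Kullback–Leibler property can err, and the exact worst-case limiting error of its predictive density over any countable class of utilities with values in $[0,1]$.

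## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent with Lebesgue density $f_0$ on the line. Write $D(f,f_0)=\int f_0\log(f_0/f)$ and, for a prior $\Pi$ on densities,
$$\delta_\Pi=\inf\{d:\Pi(f:D(f,f_0)<d)>0\}.$$
The prior has the *Kullback–Leibler property* (at $f_0$) if $\delta_\Pi=0$.

Walker, Damien, and Lenk (2004), hereafter WDL, recommended such priors partly because they lead to consistent decisions. Their theorem covers finitely many actions with bounded, weakly continuous utilities. They also suggested that a small positive $\delta_\Pi$, as caused by truncating a nonparametric prior, does little harm. This leaves two questions: which infinite menus can be allowed, and how small must $\delta_\Pi$ be?

We answer both in the following setting. The menu is countable, with at least two actions. Under a density $f$, action $a$ has utility $Fu_a=\int u_af$, where $u_a$ is a bounded Borel function. The action $a_0$ is the unique maximizer of $F_0u_a$. For each rival $a\ne a_0$, let $M_a$ be the Lebesgue essential supremum of $u_a-u_{a_0}$. We assume that the problem is *balanced*, meaning that for some $C\ge1$,
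$$M_a>0\quad\text{and}\quad u_a-u_{a_0}\ge -CM_a\qquad\text{for all }a\ne a_0. \tag{1}$$
Once actions dominated by $a_0$ are removed, (1) holds for every finite menu. It also holds for every menu whose utilities take values in a fixed finite set, as with 0–1 loss.

Let $\mathcal G$ consist of the functions $(u_a-u_{a_0})/M_a$. After changes on null sets,
$$-C\le g\le 1=\operatorname{ess\,sup}g,\qquad g\in\mathcal G. \tag{2}$$
The densities that favor a rival form the set
$$S=\{f:Fg>0\text{ for some }g\in\mathcal G\}.$$
One might expect the tolerable value of $\delta_\Pi$ to be $\delta_S=\inf_{f\in S}D(f,f_0)$. It is instead the limit of
$$Z_n=\inf_{g\in\mathcal G}\ \max_{0\le\lambda\le1}\ \frac1n\sum_{i=1}^n\log\{1-\lambda g(X_i)\},$$
an empirical likelihood statistic for the hypothesis $S$. Our results are as follows.

1. Almost surely, $Z_n$ converges to a constant $\Delta\le\delta_S$. This is the slowest exponential rate at which the marginal likelihood ratio of a prior on $S$ can decay (Section 2).

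2. All priors with $\delta_\Pi=\delta$ eventually choose $a_0$ if and only if $\delta<\Delta$. In particular, the Kullback–Leibler property suffices exactly when the empirical means of the $g$'s are eventually bounded above by one negative constant (Section 3).

3. Under the Kullback–Leibler property there are three regimes. Depending on the problem, the errors are finite in number, or can fill any prescribed set of density zero but no set of positive upper density, or can occur at every large sample size (Section 3).

4. Over any countable class of utilities in $[0,1]$, balanced or not, the worst limiting error of the predictive density under the Kullback–Leibler property equals that of the empirical distribution (Section 4).

The positive statements use the testing method of Schwartz (1965) and Barron (1988). The main contribution is the matching lower bounds. The closest earlier construction is that of Barron, Schervish, and Wasserman (1999), recently revisited by Bariletto and Walker (2025). It uses random unions of small cells to make the posterior Hellinger inconsistent, and we borrow that idea. However, a posterior spread over bad densities can have a good mean, and our decisions depend only on the mean; see Barron (1999) on the behavior of predictive densities. We therefore arrange the cells along graphs of polynomials over a finite field, as in the secret-sharing scheme of Shamir (1979). At a chosen sample size, exactly one density survives. The construction works for every balanced problem and loses nothing in the exponent.

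Ram and Ramdas (2026) expressed the best testing exponent against an arbitrary iid hypothesis as a limit of $n$-sample information projections. They showed that it can be smaller than the Kullback–Leibler distance, and that the two agree under weak lower semicontinuity. Theorem 1 evaluates this exponent for $S$ without any semicontinuity, using a statistic that does not involve $f_0$. Empirical likelihood (Owen 1988) was linked to large-deviation optimality by Kitamura (2001), and to posterior concentration by Grendár and Judge (2009).

We use the following notation. Put $R_n(f)=\prod_{i\le n}f(X_i)/f_0(X_i)$ and, for a finite measure $\nu$ on densities, $I_n(\nu)=\int R_n\,d\nu$. This is a nonnegative supermartingale whose mean is at most the mass of $\nu$. The posterior is $\Pi^n$, the predictive density is $f_n=\int f\,\Pi^n(df)$, and the empirical distribution is $P_n$. Probabilities refer to $F_0^\infty$ unless stated otherwise. We use the standard bound
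$$\liminf_n n^{-1}\log I_n(\Pi)\ge-\delta_\Pi\quad\text{a.s.} \tag{3}$$
It follows from Fubini's theorem and Fatou's lemma, because $e^{nd}R_n(f)\to\infty$ a.s. when $D(f,f_0)<d$. Finally, let
$$\gamma=\sup_{g\in\mathcal G}F_0g,\qquad \kappa=\lim_n\ \sup_{g\in\mathcal G}P_ng .$$
The limit exists a.s. and is constant, by the subadditive ergodic theorem (cf. Steele 1978). We have $\gamma\le0$ and $\gamma\le\kappa$.

## 2. BAYES FACTORS

This section uses only (2) and the countability of $\mathcal G$. Write $\langle x_s\rangle=m^{-1}\sum_{s=1}^m x_s$. For $y\in[-C,1]^m$, let
$$\ell(y)=\max_{0\le\lambda\le1}\langle\log(1-\lambda y_s)\rangle ,$$
so that $Z_n=\inf_g\ell(g(X_1),\ldots,g(X_n))$.

Let $\ell_\epsilon$ be the same maximum over $\lambda\le1-\epsilon$. By concavity in $\lambda$,
$$0\le(1-\epsilon)\ell\le\ell_\epsilon\le\ell\le\log(1+C). \tag{4}$$
Hence $\ell$ is continuous, being a uniform limit of continuous functions.

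Changing one observation changes $\inf_g\ell_\epsilon$ by at most $c/n$, where $c=\log\{(1+C)/\epsilon\}$. By McDiarmid's (1989) inequality, this infimum differs from its mean by more than $t$ with probability at most $2e^{-2nt^2/c^2}$. With (4), this gives $Z_n-EZ_n\to0$ a.s. We define
$$\Delta=\liminf_n EZ_n .$$

**Theorem 1.** Under (2), $Z_n\to\Delta$ a.s. Every prior $\Pi_2$ with $\Pi_2(S)=1$ satisfies
$$\limsup_n n^{-1}\log I_n(\Pi_2)\le-\Delta\quad\text{a.s.},$$
and for some such prior, $n^{-1}\log I_n(\Pi_2)\to-\Delta$ a.s.

We need three lemmas. The first is a familiar duality (Owen 1988; Honda and Takemura 2010). The second rests on the universal portfolio bound (Cover and Ordentlich 1996). The third is the new construction.

**Lemma 1.** For each $y\in[-C,1]^m$ there are weights $r_s=r_s(y)\ge1/(1+C)$ with
$$\langle r_s\rangle\le1,\qquad\langle r_s(1-y_s)\rangle\le1,\qquad\langle\log r_s\rangle=-\ell(y).$$

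**Proof.** Let $\lambda^*$ attain $\ell(y)$. Because $\ell(y)\ge0$, every $1-\lambda^*y_s$ is positive. Put $r_s=1/(1-\lambda^*y_s)$. The first-order condition is $(\lambda^*-\lambda)\langle r_sy_s\rangle\le0$ for all $\lambda\in[0,1]$. Equivalently, $\langle r_s(1-\lambda y_s)\rangle\le1$. Take $\lambda=0$ and $\lambda=1$. ∎

The numbers $r_s/m$ are the empirical likelihood weights for a nonnegative mean, with any leftover mass placed at the largest possible value, 1.

**Lemma 2.** For $\eta\ge0$, let $S_\eta=\{f:Fg>-\eta\text{ for some }g\in\mathcal G\}$. For every prior $\Pi$, a.s. for all large $n$,
$$\int_{S_\eta}R_n\,d\Pi\le n^3e^{-n(Z_n-\eta)} .$$
This also holds when $\mathcal G$ depends on $n$ in a nonrandom way.

**Proof.** Suppose $Fg>-\eta$. Let $b_k\ge0$ be the average of $\prod_{i\in J}\{1-g(X_i)\}$ over the $k$-element subsets $J$ of $\{1,\ldots,n\}$. For $0\le\lambda\le1$,
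$$\prod_{i\le n}\{1-\lambda g(X_i)\}=\sum_{k=0}^n\binom nk\lambda^k(1-\lambda)^{n-k}b_k\le\sum_{k=0}^nb_k .$$
Under sampling from $f$, the mean of $b_k$ is $(1-Fg)^k\le e^{n\eta}$. Therefore
$$E_f\,e^{nZ_n}\le(n+1)e^{n\eta},\qquad f\in S_\eta. \tag{5}$$
By Fubini's theorem, $e^{nZ_n}\int_{S_\eta}R_n\,d\Pi$ has mean at most $(n+1)e^{n\eta}$ under $f_0$. Apply Markov's inequality and the Borel–Cantelli lemma. ∎

**Lemma 3.** Fix $n\ge1$ and $0<\beta<1$. Suppose that either

- (I) $\theta>0$ and $0<\mu<1-e^{-\theta}$, or
- (II) $\theta\ge0$ and $0<\mu<1-e^{-\theta}(1-\kappa)$.

Then there is a nonzero, finitely supported measure $\nu$ of mass at most 1, each of whose atoms $f$ satisfies $\sup_gFg>\mu$ and $F_0\{f=0\}>0$. There is also an event $\Omega$ on which the following hold.

- (a) Exactly one atom has $R_n(f)>0$, and none has $R_{n+1}(f)>0$.
- (b) In case (I), $I_n(\nu)\ge e^{-n(\Delta+3\theta)}$.
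- (c) In case (II), $I_j(\nu)\le e^{-j\theta}$ for all $j\le n$, with equality at $j=n$.

The probability that $\Omega$ fails is at most $\beta+\exp\{-n\theta^2/(4+4C)\}$ in case (I), and at most $\beta$ in case (II).

**Proof.** *Step 1: weights.* Choose $\mu'>\mu$ that still satisfies the strict upper bound imposed on $\mu$. For each $m$, define a relatively open set $O\subset[-C,1]^m$, and weights $\rho_s(y)>0$ for $y\in O$, by
$$
\begin{aligned}
\text{(I)}\quad &O=\{y:\ell(y)<\Delta+\theta\}, &&\rho_s=e^{-\theta}r_s(y);\\
\text{(II)}\quad &O=\{y:e^{-\theta}\langle1-y_s\rangle<1-\mu'\}, &&\rho_s=e^{-\theta}.
\end{aligned}
$$
In both cases,
$$\langle\rho_s\rangle\le1,\qquad\langle\rho_s(1-y_s)\rangle\le1-\mu'. \tag{6}$$
By the definitions of $\Delta$ and $\kappa$, and because $Z_m-EZ_m\to0$, there are arbitrarily large $m$ for which
$$P\{(g(X_s))_{s\le m}\in O\text{ for some }g\in\mathcal G\}>1-\beta/5. \tag{7}$$
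Fix such an $m\ge5n^2/\beta$. Then fix a finite $\mathcal G'\subset\mathcal G$ for which (7) still holds.

*Step 2: cells.* For a prime $q>m$, cut the line into $mq$ intervals, called cells, of equal $F_0$-probability. Let $\bar g$ be obtained by averaging $g$ over each cell with respect to $F_0$. Then $\bar g\to g$ in $L^1(F_0)$ as $q\to\infty$. Indeed, after the probability integral transform this is clear for continuous functions, and averaging is an $L^1$ contraction.

Label the cells by a uniformly random bijection with $\{1,\ldots,m\}\times\mathbb F_q$. There are $q^n$ polynomials $p$ of degree less than $n$ over $\mathbb F_q$. Each selects the $m$ cells labeled $(s,p(s))$. Call $p$ *good* if, for some $g\in\mathcal G'$, the values of $\bar g$ on these cells form a vector in $O$.

For fixed $p$, the selected cells are an ordered sample without replacement. Their law is within $m/q$ in total variation of the law of the cells containing $X_1,\ldots,X_m$. Since $O$ is open, (7) shows that for large $q$ each $p$ is good with probability greater than $1-\beta/5$. Fix such a $q$, and fix a labeling for which the fraction of good polynomials exceeds $1-\beta/5$.

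*Step 3: densities.* For each $g\in\mathcal G'$, choose a density $h_g$ that vanishes outside $\{g>1-\mu'+\mu\}$. This is possible by (2). By shrinking their supports, we can make all the $h_g$ vanish outside a set $V$ with $(n+1)F_0(V)\le\beta/5$.

For each good $p$, fix a witness $g$, its vector $y\in O$, and the weights $\rho_s=\rho_s(y)$. Put
$$\phi_p=qf_0\sum_{s=1}^m\rho_s\mathbf 1_{\text{cell }(s,p(s))}+(1-\langle\rho_s\rangle)h_g .$$
The first term integrates to $\langle\rho_s\rangle$, so $\phi_p$ is a density. By (6),
$$\int(1-g)\phi_p<(1-\mu')+(\mu'-\mu)=1-\mu .$$
Also $F_0\{\phi_p>0\}\le1/q+F_0(V)<1$. Let $\nu$ give mass $q^{-n}$ to $\phi_p$ for each good $p$.

*Step 4: likelihoods.* Let $(s_i,t_i)$ be the label of the cell containing $X_i$. These labels are independent and uniform. If $s_1,\ldots,s_n$ are distinct, exactly one of our polynomials, $p^*$, passes through the first $n$ labels. Given distinct $s_1,\ldots,s_n$, this polynomial is uniformly distributed.

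Let $\Omega_0$ be the event that $s_1,\ldots,s_n$ are distinct, $p^*$ is good, $p^*(s_{n+1})\ne t_{n+1}$, and none of $X_1,\ldots,X_{n+1}$ lies in $V$. It fails with probability at most
$$n^2/m+\beta/5+1/q+\beta/5<\beta .$$
On $\Omega_0$, for $j\le n+1$ and good $p$,
$$R_j(\phi_p)=q^j\prod_{i\le j}\rho_{s_i}\mathbf 1\{p(s_i)=t_i\},$$
where the weights are those of $p$. For $j\le n$, exactly $q^{n-j}$ polynomials pass through the first $j$ labels. This proves (a). It also proves (c), with $\Omega=\Omega_0$.

In case (I), $I_n(\nu)=e^{-n\theta}\prod_{i\le n}r_{s_i}$ on $\Omega_0$, with the weights of $p^*$. First fix a good $p$, and use its weights to define $W_i=\log\{(1+C)r_{s_i}\}$. These variables are iid and nonnegative, with
$$EW_i=\log(1+C)-\ell(y),\qquad EW_i^2\le2Ee^{W_i}\le2(1+C).$$
Thus $Ee^{-tW_i}\le\exp\{-tEW_i+t^2(1+C)\}$ for $t\ge0$. Since $\ell(y)<\Delta+\theta$, Chernoff's bound gives
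$$P\Big\{\sum_{i\le n}\log r_{s_i}<-n(\Delta+2\theta)\Big\}\le\exp\{-n\theta^2/(4+4C)\}.$$
Now $P(p^*=p\mid s_1,\ldots,s_n)=q^{-n}$ whenever the $s_i$ are distinct. Summing over good $p$, the same bound applies to the probability that $\Omega_0$ holds and (b) fails. Remove that event from $\Omega_0$ to obtain $\Omega$. ∎

**Proof of Theorem 1.** We know that $\liminf Z_n=\Delta$ a.s. Lemma 2 with $\eta=0$ therefore gives the upper bound.

Let $\nu_n$ come from case (I) of Lemma 3, with
$$\theta=n^{-1/4},\qquad\mu=\tfrac12n^{-1/4},\qquad\beta=2^{-n}. \tag{8}$$
The failure probabilities are summable. For $\Pi_2\propto\sum_n n^{-2}\nu_n$, it follows that a.s., for all large $n$,
$$I_n(\Pi_2)\ge\tfrac12 n^{-2}\exp(-n\Delta-3n^{3/4}).$$
So this prior attains the rate. Comparing the last inequality with Lemma 2 gives $\limsup Z_n\le\Delta$. ∎

Point masses show that $\Delta\le\delta_S$. For the Bayes factor $B_n=I_n(\Pi_1)/I_n(\Pi_2)$, with $\delta_{\Pi_1}<\infty$ and any $\Pi_2$ on $S$, we obtain
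$$\liminf_n n^{-1}\log B_n\ge\Delta-\delta_{\Pi_1}\quad\text{a.s.}$$
This needs neither the variance condition nor the condition on predictive densities in Theorem 1 of WDL. The constant $\Delta$ cannot be increased.

Theorem 1 also identifies the optimal testing exponent. If $\Psi_n(X_1,\ldots,X_n)\ge0$ has mean at most 1 throughout $S$, then $E\{\Psi_nI_n(\Pi_2)\}\le1$. Using the prior just constructed, $\limsup n^{-1}\log\Psi_n\le\Delta$ a.s. By (5), the statistic $e^{nZ_n}/(n+1)$ is an admissible choice of $\Psi_n$, and it attains this bound at every $f_0$.

## 3. BAYESIAN DECISION THEORY

The posterior expected utility of $a$ is $U_n(a)=F_nu_a$. Call the decision at time $n$ *correct* if $U_n(a_0)>U_n(a)$ for every rival $a$. Call it *wrong* if $U_n(a)>U_n(a_0)$ for some rival, that is, if $f_n\in S$. With these definitions, none of our results depends on how ties are broken.

**Theorem 2.** Consider a balanced problem.

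- (a) If $\delta_\Pi<\Delta$, then a.s. the decision is correct for all large $n$.
- (b) For every finite $\delta\ge\Delta$, there is a prior with $\delta_\Pi=\delta$ whose decision is a.s. wrong infinitely often.

To include the boundary $\delta=\Delta$, we need priors for which (3) is only barely true.

**Lemma 4.** Let $0\le\delta<\infty$ and $b_n=o(n)$. There is a prior $\Pi_0$ with $\delta_{\Pi_0}=\delta$ and
$$e^{n\delta+b_n}I_n(\Pi_0)\to0\quad\text{a.s.}$$
When $\delta=0$, it can be chosen equivalent to any given prior $\Pi_*$ that has the Kullback–Leibler property and no atom at $f_0$. Every such $\Pi_*$ satisfies $I_n(\Pi_*)\to0$ a.s.

**Proof.** Suppose that a prior can be written as $\sum_j\sigma_j$, where $\limsup_n n^{-1}\log I_n(\sigma_j)<-\delta$ a.s. for each $j$. Then $e^{n\delta+b_n}I_n(\sigma_j)$ tends to 0 and has an a.s. finite supremum $Y_j$. Choose $d_j\in(0,1]$ with $P(d_jY_j>2^{-j})<2^{-j}$. Then $\sum d_jY_j<\infty$ a.s. By dominated convergence, the equivalent prior $\Pi_0\propto\sum d_j\sigma_j$ has the required decay.

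For the first assertion, let $\sigma_j$ put mass $2^{-j}$ on a density at divergence $\delta+1/j$. Such densities are obtained by multiplying $f_0$ by $1+t$ on one side of a median and by $1-t$ on the other.

For the second, consider the functions $\psi=\mathbf 1_J-c$, where $J$ is a half-line with rational endpoint and $c\in(F_0(J),1)$ is rational. The countably many sets $\{f:F\psi>0\}$ cover all $f\ne f_0$. Split $\Pi_*$ into pieces $\sigma_j$, each carried by one of these sets. For the corresponding $\psi$ and small $t>0$, we have $F_0\log(1-t\psi)>0$. The variable $I_n(\sigma_j)\prod_{i\le n}\{1-t\psi(X_i)\}$ has mean at most 1, so it is eventually below $n^2$. Hence $I_n(\sigma_j)$ decays exponentially, as needed.

Finally, the supermartingale $I_n(\Pi_*)$ converges. By Fatou's lemma, the mean of its limit is at most the mass of $\sum_{j>k}\sigma_j$, for every $k$. So the limit is 0. ∎

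Two observations will be used repeatedly. First, let $\Pi\propto\Lambda_1+\Lambda_2$, where $\Lambda_1$ is discrete and exactly one of its atoms, $f$, has $R_n(f)>0$. Suppose that $Fg>\mu$. Because $F_ng\ge Fg-(1+C)(1-\Pi^n\{f\})$, the decision is wrong whenever
$$I_n(\Lambda_2)\le\mu I_n(\Lambda_1)/(1+C). \tag{9}$$

Second, suppose that Lemma 3 is applied at times $n_1<n_2<\cdots$ with summable failure probabilities. Then a.s., for large $k$, all measures built for times before $n_k$ have likelihood zero at time $n_k$. All but finitely many are eliminated by Lemma 3(a). Each of the finitely many remaining atoms vanishes on a set that the data eventually visit.

**Proof of Theorem 2.** (a) Choose $\eta>0$ with $\delta_\Pi+\eta<\Delta$. Lemma 2 and (3) give $\Pi^n(S_\eta)\to0$ a.s. Therefore
$$\sup_gF_ng\le-\eta\{1-\Pi^n(S_\eta)\}+\Pi^n(S_\eta)\to-\eta .$$

(b) Use the measures $\nu_n$ specified by (8). Put $n_k=k!$ and $c_k=\exp\{-(\Delta+1)n_{k-1}\}$, and let
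$$t_k=\tfrac12n_k^{-1/4}c_k\exp(-n_k\Delta-3n_k^{3/4})=\exp\{-n_k\Delta-o(n_k)\}.$$
Since $\delta\ge\Delta$, Lemma 4 supplies $\Pi_0$ with $\delta_{\Pi_0}=\delta$ and $I_{n_k}(\Pi_0)=o(t_k)$ a.s. Take
$$\Pi\propto\Pi_0+\sum_{k\ge1} c_k\nu_{n_k}.$$
Every added atom has infinite divergence, so $\delta_\Pi=\delta$.

Apply (9) at time $n_k$ with $\Lambda_1=c_k\nu_{n_k}$. Its right side is eventually at least $t_k/(1+C)$. The earlier terms of the sum eventually contribute nothing. The contribution of the later terms has mean at most $2e^{-(\Delta+1)n_k}$. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $2k^2e^{-(\Delta+1)n_k}=o(t_k)$. Thus (9) holds for all large $k$. ∎

Write $x^-=\max(-x,0)$. We have $\log(1+z)\le z$, and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. Using the latter with $\lambda=\langle y_s\rangle^-/(2C^2)$ and passing to the limit gives
$$\frac{(\langle y_s\rangle^-)^2}{4C^2}\le\ell(y)\le\langle y_s\rangle^-,\qquad
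\frac{(\kappa^-)^2}{4C^2}\le\Delta\le\kappa^-. \tag{10}$$
So the Kullback–Leibler property guarantees consistent decisions exactly when $\kappa<0$. The next theorem describes what can happen otherwise.

**Theorem 3.** Consider a balanced problem, and priors with the Kullback–Leibler property.

- (a) If $\kappa<0$, every such prior is a.s. correct for all large $n$.
- (b) If $\gamma<0\le\kappa$, every such prior is a.s. correct outside a set of sample sizes of density zero. Conversely, for every nonrandom set $T$ of density zero, some such prior is a.s. wrong for all large $n\in T$.
- (c) If $\gamma=0$, some such prior is a.s. wrong for all large $n$.

The counterexamples can be chosen to dominate any given $\Pi_*$ as in Lemma 4. They then have the Kullback–Leibler property at every density at which $\Pi_*$ has it.

**Proof.** Part (a) follows from (10) and Theorem 2.

(b) The first assertion follows by the martingale argument of Walker (2003, 2004). Put $\alpha_n=\int\sqrt{f_nf_0}$. The nonnegative martingale $\sqrt{I_N(\Pi)}/\prod_{n=1}^{N-1}\alpha_n$ is a.s. bounded. With (3), this gives
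$$\sum_{n=1}^{N-1}(1-\alpha_n)\le-\tfrac12\log I_N(\Pi)+O(1)\le o(N).$$
If the decision is not correct, then $F_ng\ge0$ for some $g$. In that case
$$\gamma^2/C^2\le\|f_n-f_0\|_1^2\le8(1-\alpha_n).$$
Such times therefore have density zero.

For the converse, we may assume that $T=\{n_1<n_2<\cdots\}$ is infinite, so $k/n_k\to0$. Put $\theta_k=\frac12\sup_{j\ge k}j/n_j$. Then $\theta_k\le\frac12$, $\theta_k\downarrow0$, and $k\log(1/\theta_k)=o(n_k)$. Because $\kappa\ge0$, case (II) of Lemma 3 applies with $n=n_k$, $\theta=\theta_k$, $\mu=\theta_k/2$, and $\beta=2^{-k}$. Call the resulting measure $\nu^{(k)}$. Define summable weights by $c_1=1$ and
$$c_{k+1}=c_k\theta_k^2\exp\{-n_k(\theta_k-\theta_{k+1})\}.$$
By Kronecker's lemma,
$$\log(1/c_k)\le2k\log(1/\theta_k)+\sum_{j<k}n_j(\theta_j-\theta_{j+1})=o(n_k).$$
Hence $t_k=\theta_kc_ke^{-n_k\theta_k}=e^{-o(n_k)}$. Take $\Pi\propto\Pi_0+\sum c_k\nu^{(k)}$, where $\Pi_0$ comes from Lemma 4 with $\delta=0$ and $I_{n_k}(\Pi_0)=o(t_k)$.

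At time $n_k$, with $\Lambda_1=c_k\nu^{(k)}$, the right side of (9) eventually equals $t_k/(2+2C)$. The earlier terms eventually contribute nothing. For $j\ge k$,
$$\frac{c_{j+1}e^{-n_k\theta_{j+1}}}{c_je^{-n_k\theta_j}}=\theta_j^2e^{-(n_j-n_k)(\theta_j-\theta_{j+1})}\le\theta_k^2 .$$
By Lemma 3(c), the later terms eventually contribute at most $2\theta_kt_k=o(t_k)$. So (9) holds for all large $k$.

(c) Choose $g_k\in\mathcal G$ with $F_0g_k>-2^{-k-2}$. Let $A_k$ be a set of $F_0$-probability $2^{-k}$ on which $g_k$ takes its lowest values, so that $\int_{A_k^c}g_kf_0\ge-2^{-k-2}$. Let $h_k$ be a density that vanishes outside a set $V_k\subset\{g_k>3/4\}$ with $F_0(V_k)\le8^{-k}$. The density
$$\phi_k=f_0\mathbf 1_{A_k^c}+2^{-k}h_k$$
satisfies $\int g_k\phi_k>2^{-k-1}$.

Let $\tau_k$ be the first time the data visit $A_k$. The probability of visiting $V_k$ by time $\tau_k$ is at most $F_0(V_k)E\tau_k\le4^{-k}$. Also $P(\tau_k\le2^{k/2})\le2^{-k/2}$. Thus a.s., for all large $k$,
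$$\tau_k>2^{k/2}\qquad\text{and}\qquad R_n(\phi_k)=\mathbf 1\{n<\tau_k\}\ \text{ for every }n.$$
Each fixed $\phi_k$ is eventually eliminated, since $F_0(A_k\setminus V_k)>0$. The first surviving index $k(n)$ therefore tends to infinity and is $O(\log n)$.

Give $\phi_k$ weight $e^{-k^2}$, add a prior $\Pi_0$ from Lemma 4 with $\delta=0$ and $I_n(\Pi_0)=o(e^{-\sqrt n})$, and normalize. With $k=k(n)$, everything other than $\phi_k$ eventually contributes at most
$$o(e^{-\sqrt n})+\sum_{j>k}e^{-j^2}=o(2^{-k}e^{-k^2}).$$
So (9) holds for all large $n$.

The final assertion follows by choosing $\Pi_0$ equivalent to $\Pi_*$. ∎

## 4. PREDICTIVE DENSITY

One may ask only that the posterior expected utilities converge uniformly. This question requires neither (1) nor a unique best action. Let $\mathcal U$ be a nonempty countable class of Borel functions with values in $[0,1]$, and put
$$w=\lim_n\ \sup_{u\in\mathcal U}|P_nu-F_0u| .$$
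This limit is again an a.s. constant. The class is Glivenko–Cantelli for $F_0$ when $w=0$.

**Theorem 4.** Every prior with the Kullback–Leibler property satisfies
$$\limsup_n\ \sup_{u\in\mathcal U}|F_nu-F_0u|\le w\quad\text{a.s.} \tag{11}$$
If $\Pi_*$ is such a prior with no atom at $f_0$, and $0<\epsilon<1$, then equality holds a.s. for some prior of the form $(1-\epsilon)\Pi_*+\epsilon\Lambda$.

**Proof.** Add the functions $1-u$ to $\mathcal U$, so that absolute values can be dropped. For $t>0$ and $0<\eta<1$, put $M_u=\operatorname{ess\,sup}(u-F_0u-t)\le1$, and let
$$\mathcal G=\{(u-F_0u-t)/M_u:\ M_u>\eta\}.$$
If this class is nonempty, it satisfies (2) with $C=2/\eta$. It comes from a balanced problem with $u_{a_0}=0$. Each omitted $u$ satisfies $u-F_0u\le t+\eta$ almost everywhere.

If $t>w$, then $\mathcal G$ is empty or has $\kappa<0$. By Theorem 3(a), eventually $\sup_u(F_nu-F_0u)\le t+\eta$. Letting $t\downarrow w$ and $\eta\downarrow0$ proves (11).

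For equality we may assume $w>0$. Take $0<t<w$ and $\eta=(w-t)/2$. The omitted functions do not affect the limit $w$, so $\kappa\ge w-t>0$. Case (II) of Lemma 3 then applies with $\theta=0$ and any $\mu\in(0,\kappa)$. Its atoms satisfy $\sup_u(Fu-F_0u)>t$.

Let $t_k\in(0,w)$ increase to $w$, and put $c_k=e^{-k^2}$. By Lemma 4, choose increasing $n_k$ with
$$P\{I_{n_k}(\Pi_*)>c_k/k\}\le2^{-k}.$$
Construct $\nu^{(k)}$ with $t=t_k$, $n=n_k$, and $\beta=2^{-k}$, and take $\Lambda\propto\sum c_k\nu^{(k)}$.

At time $n_k$, for large $k$, the $k$th term contributes $c_k$ and the earlier terms contribute nothing. The later terms and $\Pi_*$ contribute $o(c_k)$. The posterior probability of the surviving atom of $\nu^{(k)}$ therefore tends to 1. Hence the left side of (11) is at least $\lim t_k=w$. ∎

Thus the Kullback–Leibler property guarantees uniform convergence exactly for Glivenko–Cantelli classes. The contaminated prior keeps at least the fraction $1-\epsilon$ of the mass that $\Pi_*$ gives to every set, so the failure is not caused by unusually small prior mass near $f_0$.

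By contrast, the averaged predictive density considered by WDL is Hellinger consistent (Walker 2003). Its expected utilities converge uniformly over every such $\mathcal U$.

## 5. ILLUSTRATIONS

Write $K(p,c)=p\log(p/c)+(1-p)\log\{(1-p)/(1-c)\}$. In the explicit constructions, $f_0$ is uniform on $[0,1]$.

**Example 1.** For a finite balanced menu, (4) and the strong law, applied uniformly over $\lambda\le1-\epsilon$, give
$$\Delta=\min_g\ \sup_{0\le\lambda<1}F_0\log(1-\lambda g).$$
For instance, compare a sure utility $c<1$ with the bet $\mathbf 1_A$, where $0<F_0(A)=p<c$. The maximizer is $\lambda=1-p/c$, and $\Delta=K(p,c)$.

**Example 2.** Compare a sure utility $c\in(\frac12,1)$ with the rivals $u_b(x)=\cos^2(\pi bx)$, $b=1,2,\ldots$. Each rival has true utility $\frac12$. Every finite submenu containing $a_0$ is covered by Theorem 2 of WDL, and Pinsker's inequality gives $\delta_S\ge2(c-\frac12)^2$.

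By Dirichlet's simultaneous approximation theorem, some $b$ brings all of $bX_1,\ldots,bX_n$ arbitrarily close to integers. Thus $\kappa=1$ and $\Delta=0$, and Theorem 3(b) applies.

Here $S$ is weakly open. Yet any prior that has the $\Pi_2$ of Theorem 1 as a mixture component satisfies $\Pi^n(S)=e^{-o(n)}$. The Kullback–Leibler exponent stated for weakly open sets by Grendár and Judge (2009, thm. 2.1) therefore needs an additional hypothesis.

**Example 3.** Take $c=.6$ and rivals $u_b(x)=\mathbf 1_{[0,1/2]}(x)\cos^2(\pi bx)$, each with true utility $\frac14$. By concavity of the logarithm, the expression in Example 1 is smallest, for a given mean, when the utility is 0–1 valued. So every finite submenu containing $a_0$ has threshold at least $K(.25,.6)>.25$.

On the sample, however, the $u_b$ approximate $\mathbf 1_{[0,1/2]}$ from below arbitrarily well. Since $\ell$ is continuous and nonincreasing in each coordinate, $Z_n$ is the same as for that single bet. Hence $\Delta=K(.5,.6)\approx.020$. The threshold is positive, but less than a tenth of that for any finite submenu.

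**Example 4.** Suppose that only the first $N_n$ rivals of a balanced problem with $\gamma<0$ are available at time $n$. If $\log N_n=o(n)$, Hoeffding's inequality shows that eventually $P_ng\le\gamma/2$ for all available $g$. By (10), the corresponding $Z_n$ stays away from zero. The proof of Theorem 2(a) then shows that every prior with the Kullback–Leibler property is eventually correct.

No exponential growth rate can be allowed in general. Fix $r>0$ and put $p=e^{-r}$. Let $A_1,A_2,\ldots\subset[0,1]$ be independent sets of probability $p$. Compare a sure $c\in(p,1)$ with the bets $\mathbf 1_{A_j}$, and let $N_n=2\lceil e^{rn}\rceil$.

Put $n_k=k^4$. Let $\nu^{(k)}$ be uniform on the densities $\mathbf 1_{A_j}/p$ with $N_{n_k}/2<j\le N_{n_k}$. Start $k$ late enough that these blocks are disjoint. Take
$$\Pi\propto\Pi_0+\sum_k e^{-k^2}\nu^{(k)},$$
where $\delta_{\Pi_0}=0$ and $I_n(\Pi_0)=o(e^{-n^{3/4}})$.

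The numbers of survivors in block $k$ at time $n_k$ are independent binomial variables whose laws tend to Poisson(1). So a.s. there is exactly one survivor for infinitely many $k$, and then $I_{n_k}(\nu^{(k)})\ge\frac12$. The expected number of survivors from earlier blocks is at most $N_{n_{k-1}}p^{n_k}$, which is summable. By Markov's inequality, the later blocks eventually contribute at most $k^2\sum_{j>k}e^{-j^2}=o(e^{-k^2})$. By (9), an available rival beats $a_0$ infinitely often.

**Example 5.** Condition (1) cannot be dropped from Theorem 2(b). Take the independent sets of Example 4 with $p=\frac12$. Let $u_{a_0}=0$ and $u_j=e^{-j}\mathbf 1_{A_j}-\mathbf 1_{A_j^c}$. Almost surely some $A_j$ contains the whole sample, so $Z_n=0$.

Nevertheless, every prior with the Kullback–Leibler property is eventually correct. By (3) and the a.s. boundedness of $I_n(\Pi)$, the set $\{f:D(f,f_0)<1/8\}$ eventually has posterior probability at least $e^{-n}$. Pinsker's inequality then gives $F_n(A_j^c)\ge e^{-n}/4$ for all $j$. Hence $F_nu_j<0$ for $j>n+2$.

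For $j\le n+2$, apply the first part of Example 4 to the functions $\mathbf 1_{A_j}-2\cdot\mathbf 1_{A_j^c}$. These have mean $-\frac12$ and are at least $e^ju_j$.

## 6. DISCUSSION

For balanced problems, Theorem 2 makes precise the suggestion that a small truncation of the prior is harmless. Knowing $\delta_\Pi$ certifies consistent decisions exactly when $\delta_\Pi<\Delta$. Example 3 shows that this tolerance cannot be found by passing to the limit through finite menus. Example 2 shows that there may be no tolerance at all, even for smooth utilities with a clear best action.

The counterexample priors depend on $f_0$ and are not proposed for use. They show what can be deduced from Kullback–Leibler support alone, and a particular prior may do better because of its other properties.

Two questions remain open here. One is the threshold for utilities that are nonlinear in $F$, which WDL also allow; Lemma 2 uses linearity. The other is the largest possible frequency of wrong decisions when $\delta_\Pi$ is positive and lies between $\Delta$ and $\delta_S$.
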